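# Quenched spread complexity and geodesic distance at every genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large $N$, position on the Krylov chain of a random Hamiltonian is a geodesic distance. We determine what it measures beyond leading order, when the Lanczos algorithm is applied before the ensemble average. For a Hermitian one-matrix model with $M$ initial states chosen independently of the Hamiltonian, we prove an exact Wick rule. On maps of every genus, the complexity operator becomes the arrival time of a signal that each vertex emits after an independent random delay. For the Gaussian ensemble this gives a convergent formula for the mean spread complexity at every $N$ and every time. For a polynomial potential it holds to all orders in the couplings. In Jackiw–Teitelboim gravity with Gaussian random initial states, we prove the corresponding identity to all orders in the genus expansion, with cusps as the sources of the signal. In both settings each order is a polynomial in $M$, whose constant term is the distribution of the shortest distance between two boundary points. The thermofield double behaves differently. In JT gravity its Krylov distribution is given at every genus by the Euler characteristic of a complex of short geodesics. In both settings it departs from the shortest distance at genus one, by an explicit sum of squares.

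## 1 Introduction

The Lanczos algorithm turns the evolution of a quantum state into the motion of a particle on a half-line. The mean position of the particle is the spread complexity [1]. In two-dimensional gravity this position is believed to be the length of a wormhole, and on the disk the evidence is strong. In double-scaled SYK the Krylov index is the chord number, which becomes the wormhole length in the Jackiw–Teitelboim (JT) limit [2, 3]. The same limit appears in many other matrix models [4]. Qu [5] identified differences of squared large-$N$ Lanczos coefficients with generating functions of planar maps at fixed distance. These functions were computed in [6] and related to continued fractions in [7]. Budd [8] matched the whole boundary metric of a planar map model with chord diagrams.

Beyond the disk, the two sides of this proposal have been developed separately. On a surface with handles, infinitely many geodesics join two boundary points. One can sum over the simple ones [9], or impose a no-shortcut condition, as has been done at genus one and two [10, 11]. On the quantum side, one can orthogonalize the length states for each Hamiltonian and average afterwards [12, 13]. This quenched length is not polynomial in the Hamiltonian, and to our knowledge no geometric meaning has been found for it. The extension to higher genus is raised as an open problem in [5, 7, 8].

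In this work we find that meaning. We start the Lanczos algorithm from $M$ states that are independent of the Hamiltonian, the usual case being $M=1$.

- **Matrix models (Theorem 2).** At finite $N$, Gaussian averages of traces containing the Hamiltonian and the complexity operator are sums over ordinary maps. The complexity operator is replaced by $\min_u[\tau(u)+d(u,v)]$, where $d$ is the graph distance and the $\tau(u)$ are independent delays. Polynomial potentials follow order by order in the couplings.
- **JT gravity (Theorem 6).** For Gaussian random initial states, the quenched Krylov distribution is an integral over hyperbolic surfaces, to all orders in the genus expansion. The integrand depends only on the shortest distances from one boundary point to a second boundary point and to a collection of cusps.
- **Thermofield double (Theorem 7).** For this state we obtain a different all-genus formula in JT gravity. At genus one its Krylov position is strictly smaller than the shortest distance, both in JT gravity and in matrix models at small real coupling, in a sense made precise below.

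In the first two results, setting $M=0$ in each polynomial coefficient leaves exactly the shortest distance between the two boundary points. Some correction at $M\ge1$ is unavoidable: already in the Gaussian model, the shortest distance alone violates positivity.

Several ingredients come from earlier work. The tridiagonal and band forms of a Gaussian matrix are taken from [14, 15]. Abdesselam, Anderson and Miller [16] related the tridiagonal model to labelled mobiles. Buc-d'Alché [17] expanded its ordinary trace cumulants in labelled maps of any genus, with weights depending on distances to local minima. For $M=1$, the first step in our proof of Theorem 2 is essentially his computation. We add the insertion of the complexity operator, the identification of the weights as probabilities, and the dependence on $M$. Distances to delayed sources appear in Miermont's bijection [18]. The JT argument adapts Hatcher's surgery of arcs [19] and Mirzakhani's unfolding [20], and uses the amplitudes of [21–23].

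Section 2 sets up the finite-$N$ problem and section 3 proves the Wick rule. Section 4 applies it to the Gaussian and quartic models. Sections 5 and 6 treat JT gravity, and section 7 treats the thermofield double. We conclude in section 8. Appendix A derives the hyperbolic amplitudes with their constants.

## 2 Krylov dynamics at finite N

Let $H$ be an $N\times N$ Hermitian matrix, and fix orthonormal vectors $e_0,\dots,e_{M-1}$, which we call seeds. Let $\Pi_n$ project onto the span of the vectors $H^je_a$ with $j\le n$. The complexity operator is
$$
\hat C=\sum_{n\ge0}(1-\Pi_n).
$$
For $M=1$, the spread complexity is $C(t)=\langle e_0|e^{iHt}\hat Ce^{-iHt}|e_0\rangle$. We will study the whole distribution of $\hat C$ through its tail,
$$
T_n(F,F')=\frac1M\sum_{a}\langle e_a|F(H)(1-\Pi_n)F'(H)|e_a\rangle. \tag{2.1}
$$
For $F(E)=e^{itE}$ and $F'(E)=e^{-itE}$, this is the probability of finding the evolved state beyond site $n$.

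We write $\mathbb E$ for the average in the Gaussian unitary ensemble (GUE), normalized by $\mathbb E H_{ij}H_{kl}=\delta_{il}\delta_{jk}/N$. For a polynomial potential $V(E)=E^2/2-\sum_{j\ge3}w_jE^j/j$, we set
$$
\langle O\rangle=\frac{\mathbb E\big[O\,e^{N\sum_jw_j\operatorname{Tr}H^j/j}\big]}{\mathbb E\big[e^{N\sum_jw_j\operatorname{Tr}H^j/j}\big]}. \tag{2.2}
$$
Unless stated otherwise, this is a formal power series in the couplings $w_j$. The projectors depend on $H$ and stay inside the average.

Define an orthonormal basis $q_0,\dots,q_{N-1}$ as follows. For $j<M$ put $q_j=e_j$. For $j+M<N$, let $q_{j+M}$ be the normalized component of $Hq_j$ orthogonal to $q_0,\dots,q_{j+M-1}$. Then $\hat Cq_i=\lfloor i/M\rfloor q_i$. Put $J_{ij}=\sqrt N\langle q_i|H|q_j\rangle$.

**Lemma 1** ([14, 15]). *In the GUE the entries $J_{ij}$ with $i\ge j$ are independent. They vanish for $i-j>M$. They are standard Gaussians for $i-j<M$, real if $i=j$ and complex otherwise. Finally, $J_{i,i-M}$ is positive, and its square has the Gamma distribution with shape $N-i$ and unit scale.*

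*Proof.* Reveal $Hq_0,Hq_1,\dots$ in turn. The first $j$ of these determine every $q_i$ with $i<j+M$. Given them, the compression of $H$ to the orthogonal complement of $q_0,\dots,q_{j-1}$ is a GUE matrix with the original variance. So the components of $\sqrt NHq_j$ along $q_j,\dots,q_{j+M-1}$ are fresh Gaussians. If $j+M<N$, what remains is an independent standard complex Gaussian vector in dimension $N-j-M$, and its norm is $J_{j+M,j}$. ∎

## 3 Geodesic distance at every genus

Consider traces of the form
$$
\operatorname{Tr}\big[\phi_1(\hat C)H\,\phi_2(\hat C)H\cdots\phi_m(\hat C)H\big],\qquad m\ge1, \tag{3.1}
$$
where the $\phi_c$ are arbitrary functions. Draw such a trace as an oriented $m$-gon with the function $\phi_c$ at corner $c$. A *gluing* of a collection of polygons pairs their sides so as to form an oriented map, possibly disconnected. Write $d$ for its graph distance and $v_c$ for the vertex at corner $c$.

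Give each vertex $u$ an independent uniform index $f(u)\in\{0,\dots,N-1\}$, and call $\tau(u)=\lfloor f(u)/M\rfloor$ its delay. Suppose that $u$ emits a signal at time $\tau(u)$, and that the signal crosses one edge per unit time. The first signal reaches $v$ at time
$$
D(v)=\min_u\,[\tau(u)+d(u,v)]. \tag{3.2}
$$

**Theorem 2.** *For all $1\le M\le N$, the GUE average of any finite product of traces (3.1) equals*
$$
\sum_{\text{gluings}}N^{\#\text{vertices}-\#\text{edges}}\;\mathbb E_\tau\prod_{\text{corners }c}\phi_c\big(D(v_c)\big). \tag{3.3}
$$

If $\hat C$ were a fixed diagonal matrix with the same eigenvalues, Wick's theorem would give (3.3) with $\tau$ in place of $D$. The only effect of the Lanczos algorithm is therefore to replace $\tau$ by the largest 1-Lipschitz function below it.

*Proof.* Expand the traces in the basis $q_i$. This gives a sum over labels $h(c)\in\{0,\dots,N-1\}$ of the corners. A side running from label $i$ to label $j$ has type $(i,j)$ and carries $J_{ij}/\sqrt N$. By Lemma 1 we may assume $|i-j|\le M$ on every side.

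Call a gluing *compatible* if it pairs sides of type $(i,j)$ with sides of type $(j,i)$. Then $h$ is a function on the vertices. Call a vertex $v$ *covered* if it has a neighbour with label $h(v)-M$.

*Step 1.* We claim that, for fixed labels,
$$
\mathbb E\prod_{\text{sides}}J_{ij}=\sum_{\text{compatible gluings}}\ \prod_{v\text{ covered}}\big(N-h(v)\big). \tag{3.4}
$$
The sides with $|i-j|<M$ carry Gaussian entries. Their average is the number of their compatible pairings. If there are none, both sides of (3.4) vanish. Otherwise fix one such pairing.

The polygons are closed, so each label is entered as often as it is left. The pairs $\{i-M,i\}$ form a forest on the set of labels. Hence, for each $i$, the number $m_i$ of up sides $(i-M,i)$ equals the number of down sides $(i,i-M)$. A compatible gluing is completed by choosing bijections $\alpha_i$ from these down sides to these up sides.

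Start at the final corner of an up side $(i-M,i)$ and turn around the vertex, crossing glued sides, until a down side $(i,i-M)$ is reached. This defines a bijection $\beta_i$ from up sides to down sides. It depends only on the Gaussian pairing and on $\alpha_{i+M}$. The covered vertices with label $i$ are the cycles of $\alpha_i\beta_i$. Whatever $\beta_i$ is,
$$
\sum_{\alpha_i}(N-i)^{\#\text{cycles}(\alpha_i\beta_i)}=(N-i)(N-i+1)\cdots(N-i+m_i-1)=\mathbb E\,J_{i,i-M}^{2m_i}.
$$
Sum over the $\alpha_i$ in increasing order of $i$. The only other factor that involves $\alpha_i$ is the one for label $i-M$, and it has already been summed to a constant. This proves (3.4).

*Step 2.* Now fix a gluing. For an index function $f$, put
$$
h_f(v)=\min_u\,[f(u)+M\,d(u,v)].
$$
This function takes values in $\{0,\dots,N-1\}$ and changes by at most $M$ along an edge. Let $h$ be any function with these two properties. We claim that $h_f=h$ if and only if $f\ge h$ everywhere and $f=h$ at every uncovered vertex.

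Suppose $h_f=h$. Then $f\ge h$. If $f(v)>h(v)$, the minimum is attained at some $u\ne v$. The first step of a shortest path from $v$ to $u$ then has label $h(v)-M$, so $v$ is covered.

Conversely, $f\ge h$ implies $h_f\ge h$. Starting from $v$, repeatedly move to a neighbour whose label is smaller by $M$. This ends at an uncovered vertex $u$, where $f(u)+Md(u,v)\le h(v)$. Hence $h_f=h$.

The product in (3.4) is therefore the number of index functions $f$ with $h_f=h$. Summing over $h$ gives a free sum over $f$. Since $\lfloor h_f/M\rfloor=D$, this is (3.3). ∎

We now include the potential. Let $\mathfrak M_{a,b}$ be the set of connected oriented maps with a marked corner in a face of degree $a+b$. Let $o$ be the vertex at that corner, and let $v$ be the vertex $a$ steps further along the face. Write $g$ for the genus, and $w(\mathfrak m)$ for the product of the weights $w_j$ of the other faces, where $j$ is the degree.

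We also put $P_n=\Pi_n-\Pi_{n-1}$, with $\Pi_{-1}=0$, and
$$
R_0=0,\qquad R_n=\frac1M\big\langle\operatorname{Tr}P_{n-1}HP_nH\big\rangle .
$$
For $M=1$, $R_n=\langle b_n^2\rangle$ is the averaged squared Lanczos coefficient.

**Corollary 3.** *The following hold to all orders in the couplings.*

*(a) For $a+b\ge1$ and $M(n+1)\le N$,*
$$
\langle T_n(E^a,E^b)\rangle=\sum_{\mathfrak m\in\mathfrak M_{a,b}}\frac{w(\mathfrak m)}{N^{2g}}\;\mathbf 1[d(o,v)>n]\prod_u\Big(1-\frac MN\big(n+1-d(u,v)\big)_+\Big). \tag{3.5}
$$

*(b) For $M(n+2)\le N$, each coefficient of $R_{n+1}-R_n$ is a polynomial in $M$ and $1/N$, and*
$$
(R_{n+1}-R_n)\big|_{M=0}=\sum_{\mathfrak m\in\mathfrak M_{1,1}}\frac{w(\mathfrak m)}{N^{2g}}\;\#\{u:\ d(u,o)=n,\ d(u,v)=n+1\}. \tag{3.6}
$$

*Proof.* Expand (2.2) and apply Theorem 2. Components that miss the marked face carry no insertions and cancel against the denominator. By Euler's formula, the remaining power of $N$ is $N^{1-2g}$.

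For (a), write $T_n=M^{-1}\operatorname{Tr}[\Pi_0H^a(1-\Pi_n)H^b]$. The insertion $\Pi_0$ forces $\tau(o)=0$, which has probability $M/N$. Given this, $D(v)>n$ means that $d(o,v)>n$ and that $\tau(u)>n-d(u,v)$ for all $u\ne o$. These last events are independent, with the probabilities shown in (3.5).

For (b), a map contributes $w(\mathfrak m)N^{-2g}$ to $R_n$, multiplied by $N/M$ times the probability that $D(o)=n-1$ and $D(v)=n$. Only delays at most $n$ matter, and each such value has probability $M/N$. The probability is thus a polynomial in $M/N$ without constant term. Its linear term comes from a single vertex $u$ with delay at most $n$. It counts the vertices $u$ with $d(u,o)\le n-1$ and $d(u,v)=d(u,o)+1$. Taking the difference in $n$ gives (3.6). ∎

Equation (3.6) extends the relation $G_n=b_{n+1}^2-b_n^2$ of [5] to every genus and to potentials that need not be even. Theorem 2 also interprets the full acceleration operator $-[H,[H,\hat C]]$. It becomes $2D(v)-D(v^-)-D(v^+)$, where $v^\pm$ are the neighbours of $v$ along the marked face.

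## 4 Gaussian and quartic potentials

In the GUE with one seed, Theorem 2 gives
$$
\mathbb E\,C(t)=\sum_{a,b\ge1}\frac{(it)^a(-it)^b}{a!\,b!}\sum_{\substack{\text{gluings of an}\\(a+b)\text{-gon}}}N^{-2g}\;\mathbb E_\tau\min\Big\{d(o,v),\ \min_{u\ne o}[\tau(u)+d(u,v)]\Big\}. \tag{4.1}
$$
The minimum is at most $N-1$. The sum of absolute values is therefore at most $\mathbb E\operatorname{Tr}e^{2|t|H}$, which is finite. So (4.1) is an exact convergent formula for every $N$ and $t$. The extra sources provide the shortcuts that keep the distance below $N$.

As a check, take $a=b=2$ and $n=1$ in (3.5). Only the path of length two from $o$ to $v$ contributes, and it gives $(1-1/N)(1-2/N)$. This equals $\mathbb E\,b_1^2b_2^2$ by Lemma 1.

For the quartic potential with $w_4=-\lambda<0$, the map expansion determines the convergent integral. Take $O=C(t)$ in (2.2), at fixed $N$ and $t$. The numerator and denominator are analytic for $\operatorname{Re}\lambda>0$. Since $C(t)<N$, their Taylor remainders of order $p$ are bounded there by
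$$
N|\lambda|^p\,\mathbb E(N\operatorname{Tr}H^4/4)^p/p!\le A^{p+1}p!\,|\lambda|^p
$$
for some constant $A$. By the Nevanlinna–Sokal theorem [24], both are the Borel sums of their expansions in maps.

One might have hoped for a length operator that measures $d(o,v)$ with no extra sources. No such operator exists, even in the Gaussian model. Let $Q(a,b)$ be the sum of $N^{-2g}$ over the gluings of an $(a+b)$-gon with $d(o,v)=0$. A length operator would give
$$
Q(a,b)=\mathbb E\langle e_0|H^aPH^b|e_0\rangle
$$
for a positive operator $P$, possibly depending on $H$. The matrix $Q$ would then be positive semidefinite. However, planar gluings are trees and so are bipartite. This gives $Q(1,1)=0$, while the torus gives $Q(1,3)=N^{-2}$. A positive semidefinite matrix cannot have these two entries.

## 5 Krylov length in JT gravity

In JT gravity we write the energy as $k^2$ with $k>0$. The polynomials of the Lanczos algorithm are replaced by the length wavefunctions [2, 3, 21]
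$$
\psi_\ell(k)=2K_{2ik}(2e^{-\ell/2}),\qquad(-\partial_\ell^2+e^{-\ell})\psi_\ell=k^2\psi_\ell .
$$
Put $\rho_0(F)=\int_0^\infty\frac{2}{\pi^2}k\sinh(2\pi k)F(k)\,dk$. The Kontorovich–Lebedev transform says that the $\psi_\ell$ are complete and that $\rho_0(\psi_\ell\psi_{\ell'})=2\delta(\ell-\ell')$.

Set $N=e^{S_0}/4$, now a formal parameter. In the ensemble of Saad, Shenker and Stanford [25], the joint cumulant of $\operatorname{Tr}F_1,\dots,\operatorname{Tr}F_b$ is $\sum_gN^{2-2g-b}\rho_{g,b}(F_1,\dots,F_b)$. Here $\rho_{0,1}=\rho_0$, and otherwise
$$
\rho_{g,b}=4^{2-2g-b}\int V_{g,b}(L_1,\dots,L_b)\prod_j\hat F_j(L_j)\,L_j\,dL_j,\qquad \hat F(L)=\frac1\pi\int_0^\infty F(k)\cos(kL)\,dk .
$$
The $V_{g,b}$ are the Weil–Petersson volume polynomials [20], with $V_{1,1}=(L^2+4\pi^2)/48$ and the convention $V_{0,2}=\delta(L_1-L_2)/L_1$.

As seeds we take $M$ independent standard complex Gaussian vectors $\xi_a$, as in models of end-of-the-world branes [26]. Their matrix-valued spectral measure is $\nu_{ab}(F)=N^{-1}\langle\xi_a|F|\xi_b\rangle$. Wick's theorem gives
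$$
\Big\langle\prod_{j=0}^m\nu_{a_jb_j}(F_j)\Big\rangle=N^{-m-1}\sum_{\pi}\prod_j\delta_{b_j,a_{\pi(j)}}\Big\langle\prod_{\text{cycles }c\text{ of }\pi}\operatorname{Tr}\prod_{j\in c}F_j\Big\rangle, \tag{5.1}
$$
where $\pi$ runs over the permutations of $\{0,\dots,m\}$. Write $\nu=\rho_0\mathbf 1+\delta\nu$. Replacing a factor $\nu$ by $\delta\nu$ removes the terms in which that factor is alone on a disk.

The Krylov space at depth $x$ is spanned by the states $\psi_\ell\,\xi_a$ with $\ell\le x$. Its projector involves the inverse of their Gram matrix, which is the identity plus $\delta\nu(\psi_\ell\psi_{\ell'})$. Expanding the inverse, the tail (2.1) becomes
$$
T_x(F,F')=\frac1M\operatorname{tr}\Big[\nu(FF')+\sum_{m\ge1}(-1)^m\!\!\int_{\ell_j\le x}\!\!\nu(F\psi_{\ell_1})\,\delta\nu(\psi_{\ell_1}\psi_{\ell_2})\cdots\delta\nu(\psi_{\ell_{m-1}}\psi_{\ell_m})\,\nu(\psi_{\ell_m}F')\prod_j\frac{d\ell_j}2\Big]. \tag{5.2}
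$$
Its average, computed term by term with (5.1), defines the genus expansion of the quenched Krylov distribution.

We take $F=e^{-zk^2}$ and $F'=e^{-z'k^2}$ with $\operatorname{Re}z>0$ and $\operatorname{Re}z'>0$. Real-time evolution corresponds to $z'=\bar z=\beta/2+it$. The Hartle–Hawking wavefunction is $\varphi_z(\ell)=\rho_0(F\psi_\ell)$, so that $F=\int\varphi_z(\ell)\psi_\ell\,d\ell/2$.

We next describe the geometric side. Consider oriented hyperbolic surfaces of finite area whose boundary consists of infinite geodesics, called *sides*, which meet at ideal points, called *spikes*. Interior cusps are allowed. Every spike and cusp carries a horocycle, and $W$ denotes the total length of these horocycles.

An *arc* is a simple geodesic joining two spikes or cusps, and sides count as arcs. Lengths are measured between horocycles and may be negative. The lengths of the arcs of an ideal triangulation are global coordinates on Teichmüller space. By the Ptolemy relation, the measure $\prod d\ell/2$ does not depend on the triangulation [27].

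The amplitude $A_\Sigma$ of a surface $\Sigma$ is the integral of $e^{-W}\prod d\ell/2$ over the interior arcs, with the sides fixed. The integral is taken modulo the mapping classes that fix all spikes and cusps.

**Lemma 4.** *Let $\Sigma$ be connected, of genus $g$, without cusps, and with $b\ge1$ boundary components that have at least two sides each. Assume that it is not a disk with two sides. Then*
$$
A_\Sigma=\rho_{g,b}(\Psi_1,\dots,\Psi_b), \tag{5.3}
$$
*where $\Psi_j$ is the product of the $\psi_\ell$ over the sides of the $j$th boundary component. Moreover $A_\Sigma\le c_\Sigma\prod_{\rm sides}B(\ell)$, where $B$ decays faster than any exponential at $-\infty$ and is $O(e^{\ell/2})$ at $+\infty$. The function $\varphi_z$ decays faster than any exponential at both ends.*

Formula (5.3) is known in various normalizations [21–23]. We prove the lemma in appendix A.

## 6 Shortest geodesics in JT gravity

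Let $\mathcal M_{g,s}$ be the moduli space of surfaces of genus $g$ with $s$ labelled cusps $u_1,\dots,u_s$ and one boundary component. The boundary has two spikes $o,v$ and two sides, of lengths $\ell,\ell'$. We use the JT measure
$$
d\mu=\varphi_z(\ell)\,\varphi_{z'}(\ell')\,e^{-W}\prod_{\text{all arcs of a triangulation}}\frac{d\ell_e}2 .
$$
For $g=s=0$ the surface degenerates to a single arc, and $d\mu=\varphi_z(\ell)\varphi_{z'}(\ell)\,d\ell/2$. By (5.3), the mass of $\mathcal M_{g,0}$ is the genus-$g$ partition function $\rho_{g,1}(e^{-(z+z')k^2})$. We write $d(p,q)$ for the length of the shortest geodesic from $p$ to $q$, over all homotopy classes.

A *system* is a set of pairwise disjoint arcs, possibly empty. The link between matrix inversion and shortest paths is the following identity, which holds on each surface separately.

**Lemma 5.** *Let $S$ be a set of spikes and cusps not containing $v$. Sum over the systems $\sigma$ whose arcs join $v$ to $S$ and have length at most $x$. Then*
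$$
\sum_\sigma(-1)^{|\sigma|}=\prod_{q\in S}\mathbf 1[d(q,v)>x]. \tag{6.1}
$$

*Proof.* Only finitely many geodesics from $v$ to $S$ have length at most $x$. If there are none, both sides equal one. Otherwise let $\gamma$ be a shortest one, oriented away from $v$. It is simple, since a loop could be cut out. We construct an involution on systems that changes the parity of $|\sigma|$.

If no arc of $\sigma$ crosses $\gamma$, add $\gamma$ to $\sigma$ if it is absent and remove it if it is present.

Otherwise let $y$ be the last crossing along $\gamma$, and let $\alpha\in\sigma$ be the arc through $y$. Call the part of $\gamma$ after $y$ its tail. Let $\eta$ follow $\alpha$ from $v$ to $y$, and then follow the tail. The tail is no longer than the part of $\alpha$ after $y$, because $\gamma$ is shortest. Hence $\eta$ is no longer than $\alpha$.

The path $\eta$ is simple, and its tail meets $\sigma$ only at $y$. Push it slightly towards the side of $\alpha$ from which the tail leaves. This gives a simple path $\eta'$ that avoids both $\sigma$ and the tail.

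Let $\alpha'$ be the geodesic homotopic to $\eta'$. Geodesics minimize intersection numbers, so $\alpha'$ is an arc from $v$ to $S$ that crosses no arc of $\sigma$. It is strictly shorter than $\alpha$, because $\eta$ has a corner. In particular $\alpha'\ne\alpha$.

We also need that $\alpha'$ misses the tail. Suppose it does not. In the universal cover, choose lifts $\tilde\gamma$ and $\tilde\alpha$ through a lift of $y$. Let $U$ be the half-plane bounded by $\tilde\alpha$ that contains the lifted tail. Some lift of $\alpha'$ crosses this tail. It is disjoint from $\tilde\alpha$, so it lies in $U$, and its endpoints are on opposite sides of $\tilde\gamma$. The lift of $\eta'$ with the same endpoints also avoids $\tilde\alpha$, so it too lies in $U$. It must then cross the lifted tail, which is a contradiction.

Now add $\alpha'$ to $\sigma$ or remove it. This leaves $y$ and $\alpha$ unchanged, and hence also $\alpha'$. It is therefore an involution, and the sum in (6.1) vanishes. ∎

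**Theorem 6.** *For all $M\ge1$, $x\in\mathbb R$ and $z,z'$ with positive real parts, the following holds as a formal series in $1/N$:*
$$
\big\langle T_x(e^{-zk^2},e^{-z'k^2})\big\rangle=\sum_{g,s\ge0}\frac1{N^{2g}}\,\frac1{s!}\Big(\!-\frac MN\Big)^{s}\int_{\mathcal M_{g,s}}\mathbf 1[d(o,v)>x]\prod_{i=1}^s\mathbf 1[d(u_i,v)\le x]\;d\mu. \tag{6.2}
$$
*Every integral converges absolutely. In particular, the term of order $M^0N^{-2g}$ is the genus-$g$ JT path integral restricted to surfaces on which the shortest geodesic from $o$ to $v$ is longer than $x$.*

*Proof.* *Step 1: each term is a surface with a system.* Take the $m$th term of (5.2). Expand $F$ and $F'$ in wavefunctions $\psi_{\ell_0}$ and $\psi_{\ell_{m+1}}$. The term then has $m+1$ factors, numbered $j=0,\dots,m$. Factor $j$ contains $\psi_{\ell_j}\psi_{\ell_{j+1}}$ and has matrix indices $a_j,a_{j+1}$, with $a_{m+1}=a_0$. Draw it as a wedge: a left side of length $\ell_j$ and a right side of length $\ell_{j+1}$, meeting at an apex.

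A permutation $\pi$ in (5.1) joins the free end of the right side of wedge $j$ to the free end of the left side of wedge $\pi(j)$. Each cycle of $\pi$ becomes a closed boundary. The average over $H$ fills these boundaries with surfaces. By Lemma 4, each piece $\Sigma'$ has weight $N^{\chi(\Sigma')}A_{\Sigma'}$.

The one exception is a disk filling a single wedge, which gives a delta function. For $1\le j\le m-1$ this term is removed by the subtraction in $\delta\nu$. For $j=0$ or $j=m$ it is kept, and it identifies the two sides of the wedge.

For $j=1,\dots,m$, glue the right side of wedge $j-1$ to the left side of wedge $j$, matching horocycles. The apexes merge into one spike $v$. The free ends merge according to the index identifications $a_{j+1}=a_{\pi(j)}$. The class containing $a_0$ becomes a spike $o$, and the other classes become cusps, say $s$ of them. The result is a connected surface of some genus $g$, whose two sides have lengths $\ell_0$ and $\ell_{m+1}$.

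The glued lines form a system of $m$ arcs that start at $v$ and reach every cusp. They are distinct, since no inner piece is a disk with two sides. The first or last arc is a side precisely in the exceptional case above.

The index sum, divided by $M$, gives $M^s$. Each gluing lowers the Euler characteristic by one, so the power of $N$ is
$$
N^{-m-1}\,N^{(1-2g-s)+m}=N^{-2g-s}.
$$

Conversely, take any system of arcs from $v$ to $\{o,u_1,\dots,u_s\}$ that reaches every cusp. Number its arcs from left to right at $v$ and cut along them. The corners at $v$ are the wedges, and we recover $\pi$ and the filling. So the terms correspond bijectively to topological types of such systems, with unlabelled cusps. Each type gives $s!$ types with labelled cusps, because the numbered arcs distinguish the cusps.

*Step 2: unfolding.* Any system extends to a triangulation, and $W$ is additive under cutting. The measure therefore factorizes over the pieces. A mapping class that preserves the system fixes each arc, so the stabilizer is the product of the mapping class groups of the pieces.

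It follows that the integral over $\ell_1,\dots,\ell_m\le x$ equals the integral over $\mathcal M_{g,s}$ of a counting function. This function is the number of systems of the given type whose arcs all have length at most $x$. For fixed $g$ and $s$ there are finitely many types. By the bounds in Lemma 4, each counting function is integrable against $|d\mu|$. This justifies all interchanges of sums and integrals.

*Step 3: the alternating sum.* The coefficient of $M^sN^{-2g-s}/s!$ is now the integral of $\sum_\sigma(-1)^{|\sigma|}$, over short systems that reach every cusp. Apply Lemma 5 to $S=\{o\}\cup I$ for each subset $I$ of the cusps. Inclusion–exclusion over $I$ gives
$$
\mathbf 1[d(o,v)>x]\prod_{i=1}^s\big(\mathbf 1[d(u_i,v)>x]-1\big),
$$
which is the integrand of (6.2), including its sign. ∎

Equation (6.2) is the hyperbolic counterpart of (3.5). The sum over $s$ has the form of the probability that a gas of cusps, with activity $M/N$, has no member within distance $x$ of $v$. The size of the horocycle at a cusp plays the role of the delay.

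## 7 Thermofield double state

For the infinite-temperature thermofield double, the spectral measure is $\nu(F)=N^{-1}\operatorname{Tr}F$. Let $T^{\rm TFD}$ be the tail defined by this scalar measure. At leading order it agrees with the tails studied above.

Call a system of arcs from $v$ to $o$ *ordered* if its arcs have the same left-to-right order at both ends. The nonempty ordered systems with all lengths at most $x$ form a finite simplicial complex $\mathcal O_x$.

The second part of the next theorem covers both settings. In the matrix model, $k$ denotes the energy, $\rho_0$ is the planar density of states, and $F$ is a polynomial. In JT gravity, $F=e^{-zk^2}$ with $\operatorname{Re}z>0$. Let $\Pi(k,k')=\Pi_k(k')$ be the kernel of the leading Krylov projector in $L^2(\rho_0)$, at fixed depth $n$ or $x$, and put $r=(1-\Pi)F$. Let $T^{\rm geo}$ be the $M^0$ term of (3.5) or (6.2), that is, the tail of the shortest distance.

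**Theorem 7.** *(a) In JT gravity, to all orders in $1/N$,*
$$
\langle T_x^{\rm TFD}(e^{-zk^2},e^{-z'k^2})\rangle=\sum_{g\ge0}N^{-2g}\int_{\mathcal M_{g,0}}\big(1-\chi(\mathcal O_x)\big)\,d\mu. \tag{7.1}
$$

*(b) In JT gravity, and in the matrix model to all orders in the couplings,*
$$
T^{\rm geo}(\bar F,F)-\langle T^{\rm TFD}(\bar F,F)\rangle=N^{-2}\Delta+O(N^{-4}),
$$
$$
\Delta=\frac12\iint\Pi(k,k')^2\,\big\|r(k)\Pi_k-r(k')\Pi_{k'}\big\|^2\,\rho_0(dk)\,\rho_0(dk'). \tag{7.2}
$$
*In JT gravity, and in the matrix model at small real couplings, $\Delta>0$ unless $r=0$.*

*Proof.* (a) Only the identity permutation now occurs in (5.1). In step 1 of the previous proof, this means that there are no cusps and that arcs $j$ and $j+1$ are also adjacent at $o$. These are exactly the ordered systems. Step 2 is unchanged, and their alternating count is $1-\chi(\mathcal O_x)$.

(b) We first put the matrix model in the form used for JT gravity. Gaussian seeds factor as $\xi=\sqrt N\,eS^{1/2}$, where $e$ is a Haar-distributed orthonormal frame and $S$ is an independent positive matrix with mean $\mathbf 1$. The Krylov spaces depend only on $e$, and the ensemble is unitarily invariant. So Gaussian seeds give the same $\langle T_n\rangle$ as fixed ones.

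The tail is a rational function of finitely many moments of $\nu$. It is analytic near the semicircle moments and is bounded by a polynomial in the moments. In the GUE these moments deviate from their limits by $O(N^{-1/2})$ in every $L^p$. At any fixed order in the couplings, a Taylor polynomial of high enough degree therefore has an error smaller than any given power of $1/N$. We may thus expand in $\delta\nu$ and average term by term. The same applies to the thermofield double.

In both settings the tail is unchanged if $F$ is replaced by $r$. Since $r$ is orthogonal to the leading Krylov space, expanding the inverse Gram matrix gives
$$
T=\rho_0(|r|^2)+\frac1M\operatorname{tr}\sum_{m\ge1}(-1)^{m-1}\int\bar r(k_1)\,\Pi(k_1,k_2)\cdots\Pi(k_{m-1},k_m)\,r(k_m)\;\delta\nu(dk_1)\cdots\delta\nu(dk_m).
$$
Average this with (5.1). The identity permutation gives $\langle T^{\rm TFD}\rangle$. Through order $N^{-2}$, the other contributions are a transposition at $m=2$, two 3-cycles at $m=3$, and three pairings at $m=4$, with every cycle on its own disk.

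Counting free indices shows that only two of these are of order $M^0$. They are the reversed 3-cycle and the pairing $(13)(24)$. Their sum is $N^{-2}$ times
$$
\int|r(k)|^2\,\Pi(k,k)^2\,\rho_0(dk)-\iint\bar r(k)\,\Pi(k,k')^3\,r(k')\,\rho_0(dk)\,\rho_0(dk').
$$
This equals (7.2), by the reproducing property $\langle\Pi_k,\Pi_{k'}\rangle=\Pi(k,k')$. In JT gravity the integrals converge by (A.2) below. By Corollary 3 and Theorem 6, the full $M^0$ term is $T^{\rm geo}$. Both expansions being compared contain only even powers of $1/N$.

Finally, suppose $\Delta=0$. The density $\rho_0$ is positive in the stated cases, and the analytic kernel $\Pi$ is nonzero almost everywhere. So $r(k)\Pi_k$ equals a fixed vector for almost every $k$. In the matrix model this vector is its own $\rho_0$-average, which is $\Pi r=0$. In JT gravity, $\Pi_k$ is represented by the function $\ell\mapsto\psi_\ell(k)$ on $\ell\le x$. These functions solve different differential equations for different $k$, so they are not proportional, and the vector is again zero. In both cases $r=0$. ∎

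The quenched complexity of the thermofield double therefore stops being the shortest distance at genus one. In JT gravity the reason is visible in (7.1). Two disjoint geodesics can pass through a handle and arrive in the opposite order, and the thermofield double does not count that pair.

## 8 Conclusions and outlook

For seeds independent of the Hamiltonian, the identification of Krylov position with geodesic distance survives the sum over topologies in a precise form. The distance is measured to the nearest source. The sources are the initial point together with random points whose density is proportional to $M/N$. In matrix models this follows from a finite-$N$ Wick rule, which is exact for the Gaussian ensemble and holds to all orders in the couplings otherwise. In JT gravity it holds to all orders in the genus expansion. The shortest distance between two boundary points is recovered at $M=0$.

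Some questions remain. Theorem 6 concerns formal series and says nothing about non-perturbative completions of JT gravity. For the thermofield double in a matrix model, we have identified only the first correction. It would be valuable to extract the late-time peak and plateau from (4.1), where the terms oscillate strongly. It would also be interesting to treat seeds filtered by a Boltzmann factor, whose Krylov spaces differ from those studied here.

## Appendix A: Amplitudes of surfaces with spikes

We prove Lemma 4. It is convenient to use the lengths $\lambda=e^{\ell/2}$, so that $d\ell/2=d\log\lambda$. In a triangle with $\lambda$-lengths $a,b,c$, the horocyclic segment opposite $a$ has length $a/(bc)$ [27]. Macdonald's product formula for Bessel functions reads
$$
\psi_a\psi_b=\int e^{-\frac a{bc}-\frac b{ca}-\frac c{ab}}\,\psi_c\;d\log c, \tag{A.1}
$$
where we now index $\psi$ by $\lambda$-length. Together with completeness, this gives (5.3) for all polygons.

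For other surfaces, cut off a polygon along a loop $c_j$ around each boundary component. By (A.1), it suffices to treat boundaries with one side each.

A *collar* is an annulus bounded by a closed geodesic of length $L$ and by one side $c$. Its horocycle has length $2\cosh(L/2)/c$. The integral representation of the Bessel function gives
$$
\tfrac12e^{-2\cosh(L/2)/c}=\hat\psi_c(L).
$$

We convert $\lambda$-lengths into Fenchel–Nielsen lengths $L$ and twists $\theta$ by two moves.

*First move.* An annulus with sides $a,b$ consists of two collars. It is triangulated by two arcs, of $\lambda$-lengths
$$
\lambda_j=\sqrt{ab}\;\frac{\cosh\big((\theta+jL)/2\big)}{\sinh(L/2)},\qquad j=0,1.
$$
Differentiating gives $d\log\lambda_0\,d\log\lambda_1=\tfrac14\,dL\,d\theta$.

*Second move.* Take a triangle $(a,b,c)$ with collars on $a$ and $b$, whose closed geodesics have lengths $L_1,L_2$. This is a pair of pants glued to a collar on $c$ along a geodesic of length $L$. Put $t=2\cosh(L/2)$ and $t_i=2\cosh(L_i/2)$. Computing the horocycle length in two ways gives
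$$
t=\frac ab+\frac ba+\frac{c^2}{ab}+\frac{t_1c}a+\frac{t_2c}b,\qquad\text{so}\qquad ab\,\partial_bt=2b+t_1c-ta .
$$

Let $\Gamma=\operatorname{diag}(e^{L/2},e^{-L/2})$ be the holonomy around $L$, and let $A$ be the holonomy around $L_1$. Represent the spike and its horocycle by the vector $y=\kappa(e^{\theta/2},e^{-\theta/2})$. The three $\lambda$-lengths are the absolute determinants of pairs among $y$, $Ay$ and $\Gamma y$.

Put $X=y_1(Ay)_2$ and $Y=y_2(Ay)_1$. The points $y$ and $Ay$ lie on opposite sides of the axis of $\Gamma$. We may therefore choose the sign of $A$ so that $X>0>Y$ for all $\theta$. Then
$$
a=X-Y,\qquad b=e^{L/2}X-e^{-L/2}Y,\qquad c=2\kappa^2\sinh(L/2).
$$
This choice gives $A_{22}\ge0\ge A_{11}$, and hence $\operatorname{tr}\Gamma^{-1}A\ge\operatorname{tr}A$. In a pair of pants these two traces have opposite signs, so $\operatorname{tr}A=-t_1$. Since $\partial_\theta a=X+Y-\kappa^2\operatorname{tr}A$, we find
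$$
2\sinh(L/2)\,\partial_\theta a=2b+t_1c-ta .
$$
Comparing with $\partial_bt$ gives $d\log a\,d\log b=\tfrac12\,dL\,d\theta$.

Now choose a triangulation with one annulus for each handle and one for each boundary component except the first. The rest of the surface is a polygon with $2g+b-2$ triangles. Apply the first move $g+b-1$ times, and then the second move $2g+b-2$ times. The result is the Fenchel–Nielsen measure, multiplied by
$$
4^{-(g+b-1)}\,2^{-(2g+b-2)}=4^{2-2g-b}\,2^{-b}.
$$
The twist of the $j$th outer collar integrates to $L_j$, and the interior integrates to $V_{g,b}$. Each outer collar absorbs one factor $1/2$ and becomes $\hat\psi_{c_j}(L_j)$. This proves (5.3).

For the bounds, shift the contour in $K_\nu(y)=\frac12\int e^{-y\cosh u+\nu u}du$ by $\pm2\pi i/5$. For $|\operatorname{Im}k|\le1/2$ this gives
$$
|\psi_\ell(k)|\le e^{-4\pi|\operatorname{Re}k|/5}B(\ell),\qquad B(\ell)=2K_1\big(2e^{-\ell/2}\cos\tfrac{2\pi}5\big). \tag{A.2}
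$$
Three such factors overcome the growth $e^{2\pi k}$ of $\rho_0$, which bounds the polygons. For the other surfaces, shifting $k$ by $i/2$ shows that $|\hat\Psi_j(L)|$ is at most a constant times $e^{-L/2}\prod B(\ell)$. This is integrable against the volume polynomials.

The bound (A.2) also gives the decay of $\varphi_z$ at $-\infty$. At $+\infty$, write
$$
\varphi_z(\ell)=\frac2{\pi i}\int_{\mathbb R}k\,e^{-zk^2}I_{-2ik}(2e^{-\ell/2})\,dk .
$$
Shifting $k$ by $ip$ gives $\varphi_z=O(e^{-p\ell})$ for every $p>0$. ∎
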